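\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vxi}{\boldsymbol{\xi}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Proj}{\mathrm{Proj}}

\title{Near Directional Stationarity for Partial AUC in Any Range of False Positive Rates with Dimension-Free Complexity}
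\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The partial AUC scores a classifier on a prescribed range of false positive rates. Its surrogate loss is a non-smooth difference-of-convex (DC) function, for which Yao, Lin and Yang (2022) find a nearly $\epsilon$-critical point in $\tilde O(\epsilon^{-6})$ stochastic iterations. A critical point, however, may still have a steep descent direction. Under the same assumptions, we find a point within distance $\delta$ of a point where \emph{no} direction decreases the loss at a rate above $\epsilon$. The method processes $O(\epsilon^{-4}+\epsilon^{-2}\log^3(1/\delta))$ data points on every instance, independently of the dimension and the size of the data set. It allows non-smooth surrogates, and for linear models its complexity is $\tilde O(\epsilon^{-2})$, which is optimal up to logarithmic factors. Its subproblems take exponential time to solve, and we prove that the guarantee is NP-hard to attain, even for a linear model with the logistic loss. We also give a polynomial-time method that uses $\tilde O(\epsilon^{-4})$ data pairs to find a point that is both nearly $\epsilon$-critical and Goldstein stationary. The upper bounds apply to the sum of ranked range loss as well.
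\end{abstract}

\section{Introduction}
The ROC curve of a classifier records the true positive rate that it reaches at each false positive rate (FPR), and the AUC is the area below this curve. When a classifier will only be operated at FPRs in an interval $[\alpha,\beta]$, as in medical screening, the relevant quantity is the area over that interval. This is the partial AUC, or pAUC \citep{dodd}. Optimizing it is difficult because the negative examples that count are those in a window of ranks, and the window's contents change with the model.

\citet{yao} wrote the pAUC loss as a difference $F=f^n-f^m$ of two non-smooth weakly convex functions. Their main theorem gives a nearly $\epsilon$-critical point after $\tilde O(\epsilon^{-6})$ mini-batch iterations.\footnote{$\tilde O(\cdot)$ hides polylogarithmic factors.} The best dimension-free rate we know for this criterion is $O(\epsilon^{-4})$, proved by \citet{smag} for DC programs with unbiased stochastic subgradients. The criterion asks that \emph{some} subgradient of $f^n$ at one nearby point be close to \emph{some} subgradient of $f^m$ at another. It can hold at a point where $F$ is smooth and has a large gradient. The first-order condition without this defect is directional stationarity, which Yao et al.\ mention only as an asymptotic target.

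In this paper we reach that target at a non-asymptotic rate. We show that one mini-batch determines all increments of $F$ in a small ball at once, with an error that does not depend on the dimension. We minimize the resulting model repeatedly, first on balls of a fixed radius and then on balls that shrink geometrically. \emph{Under the assumptions of Yao et al., this finds a point within distance $\delta$ of an $\epsilon$-directionally stationary point after processing $O(\epsilon^{-4}+\epsilon^{-2}\log^3(1/\delta))$ data points.}

The rate is thus that of \citet{smag}, while the conclusion is stronger than near criticality in three respects. The two nearby points coincide. Every subgradient of $f^m$ there is matched by one of $f^n$. And the distance can be $\exp(-\epsilon^{-2/3})$ instead of $\epsilon$ at the same order of cost. For linear models the complexity drops to $\tilde O(\epsilon^{-2})$. No perturbation of the problem and no condition on ties among the scores is needed.

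These bounds count data points, not arithmetic operations. Our subproblems are non-convex and are solved by exhaustive search in a subspace. We show that no polynomial-time method has the same guarantee unless $\mathrm{NP}\subseteq\mathrm{BPP}$. For comparison at equal computational cost, we add a method with cheap iterations that improves both the rate and the conclusion of Yao et al., though its conclusion is weaker than that of our main theorem. Both methods also minimize the sum of ranked range (SoRR) loss of \citet{sorr}.

\section{Related Works}
Cutting plane methods for the pAUC of a linear model were developed by \citet{nara}. For FPR ranges starting at zero the loss is weakly convex, and \citet{zhu} gave stochastic methods for non-linear models. General ranges, where weak convexity is lost, were treated by \citet{yao}, whose formulation and assumptions we adopt.

DC algorithms with directionally stationary limit points were introduced by \citet{pang}; see \citet{lethi} and \citet{feng} for recent ones. We are not aware of a dimension-free worst-case rate for approaching such points of the pAUC loss. Some structure is necessary for such a rate. For general Lipschitz functions, \citet{ks} proved that getting within a constant distance of an approximately Clarke stationary point takes a number of queries exponential in the dimension. The weaker Goldstein stationarity does admit dimension-free rates \citep{zhang,cmo}. On the computational side, \citet{tianso} showed that testing stationarity of piecewise affine functions is intractable, and \citet{az} showed that it is NP-hard to get near a local minimizer of a quadratic program. Our reduction is in the same spirit.

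The idea closest to ours is due to \citet{dil}, who use the principle of \citet{ekeland} to turn the minimization of an accurate, possibly non-convex model into near stationarity. Their models are deterministic. Our main task is to obtain such a model from a mini-batch. We work with function increments, since sampled subdifferentials need not converge uniformly (see \citealp{ads}). Uniform concentration for rank statistics with Lipschitz weights was studied by \citet{mp}. Here the weights are discontinuous, and the error must be proportional to the radius of the ball. Our shrinking stage is a non-convex counterpart of recursive regularization \citep{allenzhu,dd}. Our polynomial-time method combines known tools: a multilevel estimator as in \citet{levy}, a DC majorization step, and the online-to-non-convex conversion of \citet{cmo}.

\section{Preliminary}
Let $\vx_1^+,\dots,\vx_{N_+}^+$ be the positive examples and $\vx_1^-,\dots,\vx_{N_-}^-$ the negative ones. Let $h_\vw$ be a scoring model with parameter $\vw\in\R^d$, and let $\ell$ be a non-increasing loss. Put
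\[
s_{ij}(\vw)=\ell(h_\vw(\vx_i^+)-h_\vw(\vx_j^-)),\qquad S_i(\vw)=(s_{ij}(\vw))_{j=1}^{N_-}.
\]
Fix integers $0\le m<n\le N_-$, and set $\alpha=m/N_-$, $\beta=n/N_-$ and $\tau=\beta-\alpha$. For a vector $z$ of any length $N$, write $z_{[j]}$ for its $j$th largest entry and define
\[
\Phi_q(z)=\int_0^q z_{[\lceil xN\rceil]}\,dx\quad(0\le q\le1),\qquad R(z)=\frac{\Phi_\beta(z)-\Phi_\alpha(z)}{\tau}.
\]
The pAUC problem on the range $[\alpha,\beta]$ is to minimize
\begin{equation}\label{eq:F}
F(\vw)=\frac1{N_+}\sum_{i=1}^{N_+}R(S_i(\vw))=f^n(\vw)-f^m(\vw),\qquad
f^l(\vw)=\frac1{\tau N_+}\sum_{i=1}^{N_+}\Phi_{l/N_-}(S_i(\vw)).
\end{equation}
\citet{yao} multiply $F$ by $N_+(n-m)$, which only rescales the tolerance on subgradients. The SoRR problem is the case $N_+=1$, with $s_{1j}$ the loss of the $j$th example. Our algorithms use only the assumptions on $s_{ij}$ stated below, so they cover it too.

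Sorting is non-expansive in the sup norm and in the Euclidean norm $\|\cdot\|$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:lip}
|R(z)-R(z')|\le\min\left\{\|z-z'\|_\infty,\ \|z-z'\|/\sqrt{\tau N}\right\}.
\end{equation}

As in \citet{yao}, a mini-batch of $I$ positive and $J$ negative examples gives access to $s_{ij}$ and $\nabla s_{ij}$ for its $IJ$ pairs at one point $\vw$. We count it as $I+J$ \emph{data points}, the number of passes through $h_\vw$ that it requires. We write $\cB(\vw,r)$ for the closed ball, $\vw_0$ for the initial point, and $\Delta>0$ for an upper bound on $F(\vw_0)-\inf F$.

\section{Nearly Directionally Stationary Point and Sampled Local Model}
The following is the assumption of \citet{yao}.

\begin{assumption}\label{a:smooth}
Each $s_{ij}$ has an $L$-Lipschitz gradient of norm at most $B$, and $\inf F>-\infty$.
\end{assumption}

We measure stationarity by the \emph{slope}, the fastest local rate of decrease:
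\[
|\nabla F|(\vw)=\limsup_{\vv\to\vw}\frac{[F(\vw)-F(\vv)]_+}{\|\vw-\vv\|}.
\]

\begin{definition}
A point $\vw'$ is $\epsilon$-directionally stationary if $|\nabla F|(\vw')\le\epsilon$. A point $\vw$ is $(\delta,\epsilon)$-nearly directionally stationary if it is within distance $\delta$ of such a point. For random $\vw$, we require a random $\vw'$ with $\|\vw-\vw'\|\le\delta$ and $\E|\nabla F|(\vw')\le\epsilon$.
\end{definition}

In comparison, $\vw$ is \emph{nearly $\epsilon$-critical} if $\dist(\zero,\partial f^n(\vw')-\partial f^m(\vw''))\le\epsilon$ for some $\vw',\vw''$ within distance $\epsilon$ of $\vw$, again in expectation for random points. Here $\partial$ is the Clarke subdifferential, which is the usual one for weakly convex functions.

\begin{lemma}\label{l:slope}
Under Assumption~\ref{a:smooth}, $f^m$ and $f^n$ are $\rho$-weakly convex with $\rho=L/\tau$, and
\[
|\nabla F|(\vw)=\max_{\vxi\in\partial f^m(\vw)}\dist(\vxi,\partial f^n(\vw))\ \ge\ \dist(\zero,\partial F(\vw)).
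\]
\end{lemma}

Criticality takes a minimum over $\vxi$ where the slope takes a maximum. Hence an $(\epsilon,\epsilon)$-nearly directionally stationary point is nearly $\epsilon$-critical. The converse fails. Take $h_w(x)=wx$, the logistic loss $\ell(z)=\log(1+e^{-z})$, one positive example $1$, negative examples $-1,0,1$, and $(m,n)=(1,2)$. Then $F=\ell$ is smooth with $F'(0)=-1/2$. Yet $0$ is exactly critical, since $\partial f^1(0)=[-1,0]$ meets $\partial f^2(0)=[-3/2,-1/2]$.

To certify a small slope we use the following form of Ekeland's principle. For a continuous function $f$, let
\[
\Gamma_r(f,\vw)=\frac1r\Big(f(\vw)-\min_{\cB(\vw,r)}f\Big).
\]

\begin{lemma}\label{l:ekeland}
There is $\vw'\in\cB(\vw,r/2)$ with $|\nabla f|(\vw')\le2\Gamma_r(f,\vw)$.
\end{lemma}

Our main theorem needs less than Assumption~\ref{a:smooth}. Throughout, $g_1,g_2,\dots$ are independent standard Gaussian variables.

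\begin{assumption}\label{a:model}
We have $\inf F>-\infty$, and a mini-batch drawn at $\vw$ provides, for each of its pairs, a function $s^\vw_{ij}:\R^d\to\R$ depending only on $(\vw,i,j)$, such that:
\begin{enumerate}
\item[(a)] $|s_{ij}(\vw+\vu)-s_{ij}^\vw(\vu)|\le\frac L2\|\vu\|^2$ for all $\vu$;
\item[(b)] $s^\vw_{ij}$ is $B$-Lipschitz;
\item[(c)] for every $r>0$ and every list of pairs $(i_t,j_t)_{t=1}^b$,
\[
\E\sup_{\|\vu\|\le r}\sum_{t=1}^b g_t\big(s^\vw_{i_tj_t}(\vu)-s^\vw_{i_tj_t}(\zero)\big)\le Br\sqrt b .
\]
\end{enumerate}
\end{assumption}

Applying (a) and (b) on a fine partition of a segment shows that each $s_{ij}$ is $B$-Lipschitz. By \eqref{eq:lip}, so is $F$.

\begin{lemma}\label{l:models}
If $\inf F>-\infty$, Assumption~\ref{a:model} holds in each of the following cases.
\begin{enumerate}
\item[(i)] Assumption~\ref{a:smooth} holds. The constants $L$ and $B$ are unchanged.
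\item[(ii)] The loss $\ell$ is $B_\ell$-Lipschitz, possibly non-smooth, and each $\vw\mapsto h_\vw(\vx)$ has an $L_h$-Lipschitz gradient of norm at most $B_h$. Then $B=2B_\ell B_h$ and $L=2B_\ell L_h$. In particular, $L=0$ for a linear model.
\item[(iii)] Each $s_{ij}$ is $B_0$-Lipschitz, and sampled examples may be evaluated at any number of parameter values. Then $B=B_0\sqrt d$ and $L=0$.
\end{enumerate}
\end{lemma}

In cases (i) and (ii), each sampled example is evaluated at $\vw$ only. Now draw $i_1,\dots,i_b$ and $j_1,\dots,j_b$ independently and uniformly. The \emph{sampled model of size $b$ at $\vw$} is
\begin{equation}\label{eq:M}
M(\vu)=\frac1b\sum_{a=1}^b\Big[R\big((s^\vw_{i_aj_c}(\vu))_{c=1}^b\big)-R\big((s^\vw_{i_aj_c}(\zero))_{c=1}^b\big)\Big].
\end{equation}
It re-ranks the mini-batch for every $\vu$ and does not linearize the concave part of $F$.

\section{Algorithm for pAUC Optimization}
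The algorithm rests on the following uniform estimate.

\begin{proposition}\label{p:unif}
Under Assumption~\ref{a:model}, for every $\vw$, $r>0$ and $b\ge1$,
\[
\E\left[\frac1r\sup_{\|\vu\|\le r}\big|M(\vu)-F(\vw+\vu)+F(\vw)\big|\right]\le\frac{Lr}2+\frac{26B}{\tau\sqrt b}.
\]
\end{proposition}

Algorithm~\ref{alg:main} has two stages. The first makes $\Gamma_r(F,\cdot)$ small. The second halves the radius $T$ times. Each halving adds a norm penalty just large enough to keep the next ball inside the current one.

\begin{algorithm}[ht]
\caption{Sampled Model Descent with Shrinking Balls}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $\vw_0$, radius $r$, integers $K,T,b$, tolerance $\chi$.
\For{$k=0$ \textbf{to} $K-1$}
\State Draw a sampled model $M$ of size $b$ at $\vw_k$.
\State Find $\vu$ minimizing $M$ on $\cB(\zero,r)$ up to error $\chi r$. Set $\vw_{k+1}=\vw_k+\vu$.
\EndFor
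\State Set $\vv_0=\vw_{\bar k}$ with $\bar k$ uniform in $\{0,\dots,K-1\}$, and $P_0\equiv0$.
\For{$t=0$ \textbf{to} $T-1$}
\State Set $r_t=2^{-t}r$ and draw a sampled model $M$ of size $T^2b$ at $\vv_t$.
\State Let $H_t(\vu)=M(\vu)+P_t(\vv_t+\vu)-P_t(\vv_t)$.
\State Find $\theta_t$ with $0\le\theta_t-\Gamma_{r_t}(H_t,\zero)\le\chi$.
\State Find $\vu_t$ minimizing $H_t(\vu)+2\theta_t\|\vu\|$ on $\cB(\zero,r_t/2)$ up to error $\chi r_t$.
\State Set $\vv_{t+1}=\vv_t+\vu_t$ and $P_{t+1}=P_t+2\theta_t\|\cdot-\vv_t\|$.
\EndFor
\State \textbf{Output:} $\vv_T$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{t:main}
Suppose Assumption~\ref{a:smooth}, or more generally Assumption~\ref{a:model}, holds. Let $0<\epsilon\le B$ and $\delta>0$. Set $r=\min\{\epsilon/(48L),\,8\Delta/\epsilon\}$, where $\epsilon/0=\infty$, and
\[
K=\Big\lceil\frac{8\Delta}{\epsilon r}\Big\rceil,\quad
T=\max\Big\{1,\Big\lceil\log_2\frac r\delta\Big\rceil\Big\},\quad
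b=\Big\lceil\Big(\frac{1456B}{\tau\epsilon}\Big)^2\Big\rceil,\quad
\chi=\frac{\epsilon}{32T}.
\]
Then the output of Algorithm~\ref{alg:main} is $(\delta,\epsilon)$-nearly directionally stationary for \eqref{eq:F}. The number of data points processed is
\[
2b(K+T^3)=O\left(\frac{B^2L\Delta}{\tau^2\epsilon^4}+\frac{B^2}{\tau^2\epsilon^2}\log^3\Big(2+\frac r\delta\Big)\right),
\]
with an absolute constant in $O(\cdot)$.
\end{theorem}

Under Assumption~\ref{a:smooth} with $\delta=\epsilon$, this is $O(\epsilon^{-4})$. For a linear model with any Lipschitz loss, including the logistic and hinge losses, it is $\tilde O(B^2/(\tau\epsilon)^2)$, and $\Delta$ and $\delta$ enter only through a logarithm. Case (iii) of Lemma~\ref{l:models} covers non-smooth Lipschitz models, at the price of a factor $d$ and of repeated evaluation of the sampled examples.

\begin{remark}[Challenges in proving Theorem~\ref{t:main}]
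The losses are not assumed bounded or to have a density, so the quantiles of a mini-batch may be far from those of the full data. The error in the \emph{value} of $F$ therefore does not shrink with $r$. To control increments, we observe that a true quantile is an exact quantile of the mini-batch at a slightly different level. Changing the level alters an increment by at most $Br$ times that change. In the second stage, there is no convexity to keep the iterates localized. The penalties do this instead, and their total slope is bounded by a linear function of the model errors.
\end{remark}

\begin{remark}[Optimality for linear models]
Take $h_w(x)=wx$, the logistic loss, one positive example $0$, and $\alpha+\beta=1$. Let $\delta\le\epsilon\le1/8$, with $\tau$ and $\epsilon$ rational. Let the negative examples be $\pm1$, a fraction $\frac12\pm2\tau\epsilon$ of them being $+1$. For either sign of $w$, a fraction $\frac12\pm2\epsilon$ of the window equals $+1$. Thus $F'(w)=(1+e^{-w})^{-1}-(\frac12\pm2\epsilon)$. The $\epsilon$-stationary points lie in $[4\epsilon,\infty)$ in one case and in $(-\infty,-4\epsilon]$ in the other, so a successful output identifies the case. One uniformly sampled example contributes $O(\tau^2\epsilon^2)$ to the Kullback--Leibler divergence between the cases. By Pinsker's inequality, a method that sees the data through uniform samples needs $\Omega((\tau\epsilon)^{-2})$ of them to succeed with probability $2/3$.
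\end{remark}

\section{Computational Complexity}
The subproblems of Algorithm~\ref{alg:main} can be solved without further data. Consider cases (i) and (ii) of Lemma~\ref{l:models} with $h_\vw$ differentiable, and with $\ell$ differentiable in case (i). Project $\vu$ onto the span of the sampled score gradients and the vectors $\vv_t-\vv_s$, $s<t$. This leaves $M$ unchanged and increases none of the norms involved, so we may work in dimension at most $\min\{d,2T^2b+T\}$. The objectives are $O(TB)$-Lipschitz, because $\theta_t=O(B)$ by \eqref{eq:rec} below. A grid search therefore needs $\exp(\tilde O(\min\{d,b\}))$ evaluations of $M$. A super-polynomial cost cannot be avoided.

\begin{theorem}\label{t:hard}
Consider \eqref{eq:F} with $h_\vw(\vx)=\vw^\top\vx$, the logistic loss, $N_+=1$, $\tau\ge1/4$, and rational features of norm at most $2$. Suppose a randomized algorithm runs in time polynomial in the input length, $1/\epsilon$ and $1/\delta$, and with probability at least $2/3$ returns a point within distance $\delta$ of an $\epsilon$-directionally stationary point. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
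\end{theorem}

By Markov's inequality, Theorem~\ref{t:main} with $\epsilon/3$ in place of $\epsilon$ solves this task. So the task needs few data points but much computation.

In polynomial time one can still do better than near criticality. Let $\partial_\delta F(\vw)$ be the Goldstein subdifferential, the convex hull of the sets $\partial F(\vv)$ over $\vv\in\cB(\vw,\delta)$.

\begin{theorem}\label{t:poly}
Suppose Assumption~\ref{a:smooth} holds, $0<\epsilon\le B$ and $\delta>0$. The algorithm of Appendix~\ref{s:poly} returns $\vw$ such that, for some $\vw'\in\cB(\vw,\delta)$,
\[
\E\,\dist(\zero,\partial f^n(\vw')-\partial f^m(\vw))\le\epsilon
\quad\text{and}\quad
\E\,\dist(\zero,\partial_\delta F(\vw))\le\epsilon .
\]
In expectation it evaluates $\tilde O\big(\frac{B^2}{\tau^2\epsilon^2}(1+\frac{\Delta}{\delta\epsilon}+\frac{L\Delta}{\tau\epsilon^2})\big)$ pairs $(s_{ij},\nabla s_{ij})$, with $\tilde O(d)$ arithmetic operations per pair.
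\end{theorem}

For $\delta=\epsilon$ this is $\tilde O(\epsilon^{-4})$. The first inequality implies near $\epsilon$-criticality. The second excludes the spurious critical point in the example after Lemma~\ref{l:slope}.

\section{Conclusion}
We showed that the pAUC loss on any FPR range can be brought near a directionally stationary point with $O(\epsilon^{-4})$ data points, and with $\tilde O(\epsilon^{-2})$ for linear models. The dependence on the distance is polylogarithmic. The limitation of the method is its running time, which Theorem~\ref{t:hard} shows to be inherent. We have not proved a matching lower bound for $L>0$. We also leave open whether a point near an approximately Clarke stationary point can be found in polynomial time.

\appendix
\section*{Appendix}

\section{Proofs of Lemmas}
We use four standard facts \citep{lt,ver}. Let $\sigma_t$ be independent uniform signs, and let $y$ range over a bounded subset of $\R^b$.
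\begin{enumerate}
\item[(T1)] \emph{Symmetrization.} Let $\hat P$ be the empirical measure of i.i.d.\ $X_1,\dots,X_b\sim P$. For a bounded class of functions $\psi$ containing $0$, we have $\E\sup_\psi|(\hat P-P)\psi|\le\frac4b\E\sup_\psi\sum_t\sigma_t\psi(X_t)$.
\item[(T2)] $\E\sup_y\sum_t\sigma_ty_t\le\sqrt{\pi/2}\;\E\sup_y\sum_tg_ty_t$.
\item[(T3)] \emph{Contraction.} If each $\kappa_t:\R\to\R$ is $1$-Lipschitz, then $\E\sup_y\sum_t\sigma_t\kappa_t(y_t)\le\E\sup_y\sum_t\sigma_ty_t$.
\item[(T4)] \emph{Sudakov--Fernique.} If centered Gaussian processes satisfy $\E(X_\vu-X_\vv)^2\le\E(Y_\vu-Y_\vv)^2$ for all $\vu,\vv$, then $\E\sup X_\vu\le\E\sup Y_\vu$.
\end{enumerate}

\begin{proof}[Proof of Lemma~\ref{l:slope}]
The function $f^l$ is the maximum of $\frac1{N_+(n-m)}\sum_i\sum_{j\in J_i}s_{ij}$ over all choices of $l$-element sets $J_i$. Each of these finitely many functions has an $(L/\tau)$-Lipschitz gradient. Hence $f^l$ is $\rho$-weakly convex, and
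\[
f^l(\vw+\vu)=f^l(\vw)+\max_{\vxi\in\partial f^l(\vw)}\vxi^\top\vu+o(\|\vu\|).
\]
It follows that
\[
|\nabla F|(\vw)=\max_{\vxi\in\partial f^m(\vw)}\ \max_{\|\vu\|\le1}\ \min_{\vxi'\in\partial f^n(\vw)}(\vxi-\vxi')^\top\vu ,
\]
and the minimax theorem gives the stated identity. The support function of $\partial F(\vw)$ is at least $F'(\vw;\vu)\ge-|\nabla F|(\vw)\|\vu\|$, which gives the inequality.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:ekeland}]
Let $\gamma=\Gamma_r(f,\vw)$, and let $\vw'$ minimize $f+2\gamma\|\cdot-\vw\|$ on $\cB(\vw,r/2)$. On the rest of $\cB(\vw,r)$ this function is at least $f(\vw)$. So $\vw'$ is an interior minimizer on $\cB(\vw,r)$, and $f(\vv)\ge f(\vw')-2\gamma\|\vv-\vw'\|$ for all $\vv$ near $\vw'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:models}]
In each case, (a) and (b) are immediate for the model given, so we check (c).

(i) Take $s_{ij}^\vw(\vu)=s_{ij}(\vw)+\nabla s_{ij}(\vw)^\top\vu$. The left side of (c) is $r\,\E\|\sum_tg_t\nabla s_{i_tj_t}(\vw)\|\le Br\sqrt b$.

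(ii) Take $s_{ij}^\vw(\vu)=\ell(h_\vw(\vx_i^+)-h_\vw(\vx_j^-)+\va_{ij}^\top\vu)$, where $\va_{ij}=\nabla h_\vw(\vx_i^+)-\nabla h_\vw(\vx_j^-)$. Apply (T4) with $Y_\vu=B_\ell\sum_tg_t\va_{i_tj_t}^\top\vu$ and argue as in (i).

(iii) Take $s_{ij}^\vw(\vu)=s_{ij}(\vw+\vu)$. Apply (T4) with $Y_\vu=B_0\sqrt b\sum_{k=1}^dg_ku_k$.
\end{proof}

\section{Proof of Proposition~\ref{p:unif}}
All suprema over $\vu$ are over $\cB(\zero,r)$. Define
\[
\Psi_i(\vu)=R\big((s^\vw_{ij}(\vu))_{j=1}^{N_-}\big)-R\big((s^\vw_{ij}(\zero))_{j=1}^{N_-}\big),\qquad \bar\Psi=\frac1{N_+}\sum_i\Psi_i .
\]
By Assumption~\ref{a:model}(a) and \eqref{eq:lip},
\begin{equation}\label{eq:e1}
\sup_\vu|\bar\Psi(\vu)-F(\vw+\vu)+F(\vw)|\le Lr^2/2 .
\end{equation}

\paragraph{Sampling the positive examples.}
Fix $i_1,\dots,i_b$. With independent standard Gaussians $g_a$ and $g_{aj}$, let
\[
X_\vu=\sum_{a=1}^bg_a\Psi_{i_a}(\vu),\qquad
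Y_\vu=\frac1{\sqrt{\tau N_-}}\sum_{a=1}^b\sum_{j=1}^{N_-}g_{aj}\big(s^\vw_{i_aj}(\vu)-s^\vw_{i_aj}(\zero)\big).
\]
The Euclidean bound in \eqref{eq:lip} gives the hypothesis of (T4). Assumption~\ref{a:model}(c), applied to $bN_-$ pairs, then gives $\E\sup X_\vu\le Br\sqrt{b/\tau}$. By (T1) and (T2),
\begin{equation}\label{eq:e2}
\E\sup_\vu\Big|\frac1b\sum_a\Psi_{i_a}(\vu)-\bar\Psi(\vu)\Big|\le\frac{5.1\,Br}{\sqrt{\tau b}} .
\end{equation}

\paragraph{Sampling the negative examples.}
For a vector $z$ and the uniform measure $P$ on its entries, we have the usual formula $\Phi_q(z)=\min_\lambda\{q\lambda+P[z-\lambda]_+\}$. The minimizers are the $\lambda$ with
\begin{equation}\label{eq:quant}
P(z>\lambda)\le q\le P(z\ge\lambda).
\end{equation}
Suppose \eqref{eq:quant} holds and $\|z'-z\|_\infty\le Br$. Then $P(z'>\lambda+Br)\le q\le P(z'\ge\lambda-Br)$, so the problem for $z'$ has a minimizer within $Br$ of $\lambda$. Therefore
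\begin{equation}\label{eq:inc}
\Phi_q(z')-\Phi_q(z)=\min_{|\eta|\le Br}\Big\{q\eta+P\big([z'-\lambda-\eta]_+-[z-\lambda]_+\big)\Big\}.
\end{equation}

Fix $i$ and $q\in\{\alpha,\beta\}$. Write $z_j(\vu)=s^\vw_{ij}(\vu)$ and $z=z(\zero)$. Let $\hat P$ be the empirical measure of $j_1,\dots,j_b$. Let $D_q(\vu)=\Phi_q(z(\vu))-\Phi_q(z)$, and let $\hat D_q(\vu)$ be the same quantity for the sampled vector.

Choose a deterministic $\lambda$ satisfying \eqref{eq:quant}, and $\vartheta\in[0,1]$ with $q=P(z>\lambda)+\vartheta P(z=\lambda)$. Set
\[
\hat q=\hat P(z>\lambda)+\vartheta\hat P(z=\lambda).
\]
This is an average of $b$ independent $[0,1]$-valued variables with mean $q$, so $\E|\hat q-q|\le1/(2\sqrt b)$. Moreover, \emph{the same} $\lambda$ satisfies \eqref{eq:quant} for $\hat P$ at level $\hat q$. Define
\[
\psi_{\vu,\eta}(j)=[z_j(\vu)-\lambda-\eta]_+-[z_j-\lambda]_+,\qquad
Z=\sup_{\vu,\,|\eta|\le Br}|(\hat P-P)\psi_{\vu,\eta}| .
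\]
Applying \eqref{eq:inc} to $(P,q)$ and to $(\hat P,\hat q)$ gives $|\hat D_{\hat q}(\vu)-D_q(\vu)|\le Z+Br|\hat q-q|$. Each order statistic moves by at most $Br$, so the definition of $\Phi_q$ gives $|\hat D_q(\vu)-\hat D_{\hat q}(\vu)|\le Br|\hat q-q|$.

For each $j$, $\psi_{\vu,\eta}(j)$ is a $1$-Lipschitz function of $z_j(\vu)-z_j-\eta$. By (T1), (T3), (T2) and Assumption~\ref{a:model}(c),
\[
\E Z\le\frac4b\Big(\sqrt{\pi/2}\,Br\sqrt b+Br\,\E\Big|\sum_t\sigma_t\Big|\Big)\le\frac{9.1\,Br}{\sqrt b}.
\]
Hence $\E\sup_\vu|\hat D_q(\vu)-D_q(\vu)|\le10.1\,Br/\sqrt b$. The negative indices are independent of the positive ones, so we may apply this bound to each $i=i_a$ and to both values of $q$. This yields
\begin{equation}\label{eq:e3}
\E\sup_\vu\Big|M(\vu)-\frac1b\sum_a\Psi_{i_a}(\vu)\Big|\le\frac{20.2\,Br}{\tau\sqrt b}.
\end{equation}
Adding \eqref{eq:e1}, \eqref{eq:e2} and \eqref{eq:e3}, and using $\tau\le1$, proves the proposition.\qed

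\section{Proof of Theorem~\ref{t:main}}
Call the quantity inside the expectation in Proposition~\ref{p:unif} the \emph{error} of a model on radius $r$. Every model uses fresh samples, so the proposition applies conditionally on the past.

\paragraph{First stage.}
If the model at $\vw_k$ has error $e$ on radius $r$, then
\[
F(\vw_{k+1})\le F(\vw_k)-r\,\Gamma_r(F,\vw_k)+(2e+\chi)r .
\]
Summing over $k$ and taking expectations gives
\begin{equation}\label{eq:stage1}
\E\,\Gamma_r(F,\vv_0)\le\frac{\Delta}{Kr}+Lr+\frac{52B}{\tau\sqrt b}+\chi .
\end{equation}

\paragraph{Second stage.}
For $0\le t\le T$, let $r_t=2^{-t}r$, $F_t=F+P_t$ and $\gamma_t=\Gamma_{r_t}(F_t,\vv_t)$. For $t<T$, let $e_t$ be the error of the $t$th model on radius $r_t$. We claim that
\begin{equation}\label{eq:rec}
0\le\theta_t\le\gamma_t+e_t+\chi,\qquad \gamma_{t+1}\le4e_t+2\chi .
\end{equation}

On $\cB(\zero,r_t)$, the function $H_t(\vu)$ is within $e_tr_t$ of $F_t(\vv_t+\vu)-F_t(\vv_t)$, and $H_t(\zero)=0$. This gives the bounds on $\theta_t$.

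If $r_t/2\le\|\vu\|\le r_t$, then $H_t(\vu)+2\theta_t\|\vu\|\ge-\theta_tr_t+\theta_tr_t=0$, which is the value at $\zero$. So $\vu_t$ minimizes $H_t+2\theta_t\|\cdot\|$ up to error $\chi r_t$ on all of $\cB(\zero,r_t)$. On that ball this function is within $e_tr_t$ of $F_{t+1}(\vv_t+\cdot)-F_{t+1}(\vv_t)$. Consequently
\[
F_{t+1}(\vv_{t+1})\le\min_{\cB(\vv_t,r_t)}F_{t+1}+(2e_t+\chi)r_t .
\]
Since $\cB(\vv_{t+1},r_{t+1})\subseteq\cB(\vv_t,r_t)$ and $r_t=2r_{t+1}$, the bound on $\gamma_{t+1}$ follows.

\paragraph{The slope near the output.}
Lemma~\ref{l:ekeland} gives a point $\vw'$ with $\|\vw'-\vv_T\|\le r_T/2\le\delta$ and $|\nabla F_T|(\vw')\le2\gamma_T$. The penalty $P_T$ is Lipschitz with constant $2\sum_{t<T}\theta_t$. By \eqref{eq:rec},
\[
|\nabla F|(\vw')\le2\gamma_T+2\sum_{t<T}\theta_t\le2\gamma_0+\sum_{t<T}(10e_t+6\chi).
\]
The models in this stage have size $T^2b$, so Proposition~\ref{p:unif} gives $\sum_{t<T}\E e_t\le Lr+26B/(\tau\sqrt b)$. Since $\gamma_0=\Gamma_r(F,\vv_0)$, we obtain from \eqref{eq:stage1} that
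\[
\E|\nabla F|(\vw')\le\frac{2\Delta}{Kr}+12Lr+\frac{364B}{\tau\sqrt b}+8T\chi .
\]
Each of the four terms is at most $\epsilon/4$. The two stages process $2bK$ and $2bT^3$ data points, and $K\le2+384L\Delta/\epsilon^2$.\qed

\section{Proof of Theorem~\ref{t:hard}}
Take a 3-CNF formula on $p$ variables, with three distinct variables in each clause. Write $\vw=(\vy,t)\in\R^p\times\R$, and identify literals with $\pm y_i$. Let $\va_1^\top\vw,\dots,\va_n^\top\vw$ be the following linear forms:
\begin{itemize}
\item $p+1$ copies each of $y_i-t$ and $-y_i-t$, for every $i$;
\item $t+y_i$ and $t-y_i$, for every $i$;
\item $-t-l_1-l_2-l_3$, for every clause with literals $l_1,l_2,l_3$.
\end{itemize}
The negative examples are $\va_1,\dots,\va_n$ together with $n$ zero vectors. Set $m=p$ and $k=n-p$, so that $\beta=1/2$ and $\tau\ge1/4$. The positive example is $\vx^+=(\zero,1/(20k))$.

The $n$ largest negative scores are the numbers $[\va_j^\top\vw]_+$. Let $V(\vw)$ be their sum after the $p$ largest are removed. With $z_j(\vw)=(\vx_j^--\vx^+)^\top\vw$, we have
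\[
F(\vw)=\frac1k\sum_{j=m+1}^n\log\big(1+e^{z_{[j]}(\vw)}\big),\qquad
H(\vw):=\frac1k\sum_{j=m+1}^nz_{[j]}(\vw)=\frac{V(\vw)-t/20}{k}.
\]
The functions $V$ and $H$ are positively homogeneous. Let $c=1/(20k\sqrt{p+1})$.

\begin{lemma}\label{l:dich}
For each $\vw\ne\zero$, either $H(\vw)\ge c\|\vw\|$, or the formula is satisfiable and $|\nabla H|(\vw)\ge c$.
\end{lemma}

\begin{proof}
Scale so that $\|\vw\|_\infty=1$. If $V(\vw)\ge0.1$, then $H(\vw)\ge1/(20k)\ge c\|\vw\|$.

Otherwise at most $p$ forms are $\ge0.1$. The repeated forms then give $|y_i|<t+0.1$ for all $i$, and $\|\vw\|_\infty=1$ forces $t>0.9$. The $p$ forms with values $t+|y_i|$ exceed $0.9$. They are therefore the removed ones, and all other forms are below $0.1$. In particular $t-|y_i|<0.1$, so $|y_i|>0.8$. A clause falsified by $\mathrm{sign}(\vy)$ would have a form larger than $-1+2.4$. Hence $\mathrm{sign}(\vy)$ satisfies the formula.

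At $\vv=(\mathrm{sign}(\vy),1)$, every form that was not removed is $\le0$. Since $V$ is the minimum over all ways of removing $p$ terms, $V(\vw+s\vv)\le V(\vw)$ for $s\ge0$. Thus $H(\vw+s\vv)\le H(\vw)-cs\|\vv\|$.
\end{proof}

\emph{Suppose the formula is unsatisfiable.} For $\vw\ne\zero$, the function $s\mapsto F(s\vw)$ is convex on $s\ge0$, because the ranking is constant along a ray. Its right derivative at $0$ is $H(\vw)/2\ge c\|\vw\|/2$. So $|\nabla F|(\vw)\ge c/2$ for every $\vw\neq\zero$.

\emph{Suppose the formula is satisfiable.} Then $|\nabla H|\ge c$ everywhere. For $\vw\ne\zero$ this follows from Lemma~\ref{l:dich}, by moving toward $\zero$ in its first case. At $\zero$, take $\vv=(\vy,1)$ for a satisfying assignment $\vy\in\{\pm1\}^p$. Then $V(\vv)=0$ and $H(\vv)=-c\|\vv\|$.

The derivative of $\log(1+e^z)-z/2$ is at most $|z|/4$ in absolute value. Each $z_{[j]}$ is $3$-Lipschitz and vanishes at $\zero$. So $F-H/2$ has local Lipschitz modulus at most $9\|\vw\|/4$ at $\vw$. It follows that $|\nabla F|\ge c/4$ on $\cB(\zero,c/9)$.

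Now run the algorithm with $\epsilon=\delta=1/(800k(p+1))\le c/40$. A successful output has norm at most $\delta$ if the formula is unsatisfiable. It has norm greater than $c/9-\delta>\delta$ if the formula is satisfiable. This decides 3-SAT in randomized polynomial time.\qed

\section{Polynomial-Time Algorithm and Proof of Theorem~\ref{t:poly}}\label{s:poly}
For each $i$, order the indices $j$ by decreasing $s_{ij}(\vw)$, breaking ties by index. Let $\vg_i^l(\vw)$ be $1/N_-$ times the sum of $\nabla s_{ij}(\vw)$ over the first $l$ indices. Then $\vg^l(\vw):=\frac1{\tau N_+}\sum_i\vg^l_i(\vw)$ belongs to $\partial f^l(\vw)$.

\begin{lemma}\label{l:mlmc}
For every integer $\Lambda\ge1$, there is an estimator $G^l(\vw)$ that uses $O(\Lambda)$ pairs in expectation and satisfies
\[
\|\E G^l(\vw)-\vg^l(\vw)\|\le2^{1-\Lambda/2}B/\tau,\qquad \E\|G^l(\vw)\|^2\le50\Lambda B^2/\tau^2 .
\]
\end{lemma}

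\begin{proof}
Draw $i$ uniformly, condition on it, and put $q=l/N_-$. Draw $b$ negative indices and sort them in the order above. Let $A_b$ be $1/b$ times the weighted sum of their gradients, where the $c$th has weight $\min\{1,[qb-c+1]_+\}$.

For the analysis, generate each index as the one of rank $\lceil xN_-\rceil$, with $x$ uniform in $(0,1]$. Let $\bar A_b$ use the weights $\mathbf 1(x\le q)$ instead, and let $C$ be the sum of these weights. Then $\bar A_b$ has mean $\vg_i^l$ and variance at most $B^2/b$. The two weight vectors are at $\ell_1$ distance $|C-qb|$, and $\E(C-qb)^2\le b/4$. Hence $\E\|A_b-\vg_i^l\|^2\le4B^2/b$.

Draw $\kappa\ge1$ with $\Pr(\kappa=k)=2^{-k}$. Using the same $i$ in all terms, set
\[
\tau G^l=A_1+\mathbf 1(\kappa\le\Lambda)\,2^\kappa(A_{2^\kappa}-A_{2^{\kappa-1}}).
\]
The mean telescopes to $\E A_{2^\Lambda}$, which gives the bias bound. Since $\E\|A_{2^k}-A_{2^{k-1}}\|^2\le24B^22^{-k}$, we have $\E\|\tau G^l\|^2\le2B^2+48\Lambda B^2$. The expected number of pairs is $1+3\Lambda/2$.
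\end{proof}

Set $\varepsilon=\epsilon/26$, $\Lambda=\lceil2\log_2(4B/(\tau\varepsilon))\rceil$ and $\sigma^2=200\Lambda B^2/\tau^2$. The estimator $G(\vv,\vw)=G^n(\vv)-G^m(\vw)$ then has bias at most $\varepsilon$ and second moment at most $\sigma^2$. In this appendix, let
\[
r=\min\{\delta/3,\varepsilon/\rho\},\quad T=\lceil\sigma^2/\varepsilon^2\rceil,\quad K=\lceil\Delta/(r\varepsilon)\rceil,\quad \eta=r/(\sigma\sqrt T).
\]
Round $k=0,\dots,K-1$ has two parts, and every estimator uses fresh samples.
\begin{enumerate}
\item Set $\vv_1=\vw_k$ and $\vv_{t+1}=\Proj_{\cB(\vw_k,r)}(\vv_t-\eta G(\vv_t,\vw_k))$ for $t=1,\dots,T$. Let $\vx_0$ be uniform among $\vv_1,\dots,\vv_T$.
\item Set $\vu_1=\zero$. For $t=1,\dots,T$, draw $s_t$ uniformly from $[0,1]$ and $\zeta_t$ uniformly from $\cB(\zero,r\varepsilon/B)$, and set
\begin{gather*}
\vy_t=\vx_{t-1}+s_t\vu_t+\zeta_t,\qquad G_t=G(\vy_t,\vy_t),\\
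\vx_t=\vx_{t-1}+\vu_t,\qquad \vu_{t+1}=\Proj_{\cB(\zero,r/T)}(\vu_t-\eta G_t/T).
\end{gather*}
Let $\vw_{k+1}=\vx_T$.
\end{enumerate}
The output is $\vw_{\bar k}$ with $\bar k$ uniform in $\{0,\dots,K-1\}$.

\begin{proof}[Proof of Theorem~\ref{t:poly}]
Condition on $\vw_k$. Let $U(\vv)=f^n(\vv)-\vg^m(\vw_k)^\top\vv$ and $\gamma_k=\Gamma_r(U,\vw_k)$, and let $\vv^*$ minimize $U$ on $\cB(\vw_k,r)$. The usual projected gradient inequality gives
\[
\frac1T\sum_t\E\,G(\vv_t,\vw_k)^\top(\vv_t-\vv^*)\le\frac{r^2}{2\eta T}+\frac{\eta\sigma^2}2\le r\varepsilon .
\]
Since $\|\vv_t-\vv^*\|\le2r$, the bias contributes at most $2r\varepsilon$, and weak convexity contributes at most $2\rho r^2\le2r\varepsilon$. So $\E U(\vx_0)\le U(\vv^*)+5r\varepsilon$. Weak convexity of $f^m$ gives $F(\vx_0)-F(\vw_k)\le U(\vx_0)-U(\vw_k)+\rho r^2/2$. Therefore
\begin{equation}\label{eq:b1}
\E F(\vx_0)\le F(\vw_k)-r\gamma_k+6r\varepsilon .
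\end{equation}

In the second part each $\vy_t$ has a density. Almost surely, then, $f^m$ and $f^n$ are differentiable at $\vy_t$ and $\nabla F(\vy_t)=\vg^n(\vy_t)-\vg^m(\vy_t)$. Since $\|\vy_t-\vw_k\|\le3r\le\delta$, the average $\bar\vg_k=\frac1T\sum_t\nabla F(\vy_t)$ lies in $\partial_\delta F(\vw_k)$.

The smoothed function $\E_\zeta F(\cdot+\zeta)$ is within $r\varepsilon$ of $F$. Integrating its gradient along the segments $[\vx_{t-1},\vx_t]$, and then using the bias bound, gives
\[
\E[F(\vx_T)-F(\vx_0)]\le2r\varepsilon+\E\sum_t\nabla F(\vy_t)^\top\vu_t\le3r\varepsilon+\E\sum_tG_t^\top\vu_t .
\]
The projected gradient inequality holds pathwise for every comparison point in $\cB(\zero,r/T)$. Choosing the best one gives
\[
\E\sum_tG_t^\top\vu_t\le-\frac rT\,\E\Big\|\sum_tG_t\Big\|+r\varepsilon .
\]
Splitting into bias and martingale parts gives $\E\|\sum_t(G_t-\nabla F(\vy_t))\|\le T\varepsilon+\sigma\sqrt T\le2T\varepsilon$. Hence
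\begin{equation}\label{eq:b2}
\E[F(\vw_{k+1})-F(\vx_0)]\le-r\,\E\|\bar\vg_k\|+6r\varepsilon .
\end{equation}

Summing \eqref{eq:b1} and \eqref{eq:b2} over $k$ gives $\E[\gamma_{\bar k}+\|\bar\vg_{\bar k}\|]\le\Delta/(Kr)+12\varepsilon\le\epsilon/2$. This proves the Goldstein bound. Lemma~\ref{l:ekeland}, applied to $U$ in round $\bar k$, gives $\vw'\in\cB(\vw_{\bar k},r/2)$ with
\[
\dist(\vg^m(\vw_{\bar k}),\partial f^n(\vw'))=|\nabla U|(\vw')\le2\gamma_{\bar k},
\]
which proves the other bound. The expected number of pairs is $O(KT\Lambda)$, and each costs $O(d+\Lambda)$ arithmetic operations, including sorting.
\end{proof}

\end{document}
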